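# How Far Can Simple Rule-Based Pricing Go? Sharp Limits on Leading a Learning Rival to the Monopoly Price

Claude

*Autonomous unpublished manuscript*

Wang, Huang, Singh and Srinivasan (2023) show that, with linear demand and two prices, price matching leads a Q-learning rival to the monopoly price once the discount factor $\delta$ reaches $1/2$. We determine how far this extends when prices are unrestricted, demand remains linear, and the rival learns its best response. Matching then fails at every $\delta<1$. However, a linear function of several past prices can succeed without knowing demand, provided it is tuned to $\delta$. One such rule works for every demand level and every cross-price coefficient $b\in(0,B]$ if and only if

$$\frac{B}{1-B}<8\sum_{n\ge1}\frac{\delta^n}{(1+\delta^n)^2}.$$

At $\delta=1/2$ the threshold is $0.827$, while no deterministic strategy, even one that knows demand, can pass $2(\sqrt2-1)\approx0.828$. A linear rule that works at every demand level needs more than $b/(1-b)$ lags, which is sharp for even numbers of lags as $\delta\to1$. Under a slightly stronger condition, the construction also works against tabular Q-learning on fine grids, up to grid error, when the learner's state contains the lags the rule uses.

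**Keywords:** Algorithmic pricing, rule-based pricing, reinforcement learning, price matching, conformal mapping.

## 1 Introduction

A seller who pegs its price to a learning rival does not have to learn demand itself. Wang et al. (2023) find in simulations that this can be more profitable than adopting a learning algorithm. Their Theorem 1 supports the finding under linear demand. If $\delta\ge1/2$, both sellers do at least as well when one matches a Q-learner (the Q-R scenario) as when both use Q-learning (the Q-Q scenario).

That theorem allows only the competitive price and the monopoly price, so the price menu already identifies the target. The restriction matters. On a ten-price grid like the one in their experiments, we give an example in which both sellers earn strictly less under matching than under Q-Q.

The central question of this study is whether a better rule can restore the conclusion, and where this becomes impossible. We keep their linear demand and their treatment of the learner as an eventual best responder, and we allow all real prices. The rule may depend on the learner's discount factor, but it sees no sales and does not know the demand level.

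We proceed in three steps. First, we show that one extra lag changes the outcome. A rule that matches the last price and adds $1/\delta$ times the last price change leads both sellers exactly to the monopoly price if and only if $b<2\delta/(1+\delta+\delta^2)$.

Second, we find the limits of this approach. Our main result is the exact range of markets that a single linear rule can serve. As $\delta\to1$, the best such rules are equivalent to matching a rival whose discount rate is four times smaller. Arbitrary deterministic strategies that know demand barely enlarge the range when $\delta\ge1/2$. We also bound the number of lags a linear rule needs.

Third, we return to finite grids and prove a guarantee for tabular Q-learning with random exploration.

Section 2 reviews related work. Section 3 describes the model, Section 4 presents the results, and Section 5 concludes. All proofs are in the appendices.

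## 2 Relevant Literature

This study belongs to the literature on algorithmic collusion (Calvano et al., 2020) and rule-based repricing (Wang et al., 2023; Hillenbrand et al., 2026). Reaction functions have long been known to generate conjectural-variation outcomes (Kalai and Stanford, 1985). Lu and Wright (2010) show that price-matching punishments fall short of the monopoly price under discounting. The failure of matching with continuous prices is therefore known.

Commitment to an algorithm can raise prices (Lamba and Zhuk, 2022; Arunachaleswaran et al., 2025). The closest economic mechanism is that of Brown and MacKay (2025), where a faster firm designs its rule around the rival's incentive constraint. Our rule has no speed advantage, and it cannot compute that constraint because it does not know demand. Imitation without payoff information is studied by Feldman et al. (2010) and Duersch et al. (2014). Their guarantees compare the imitator's undiscounted payoff with its opponent's. They do not determine where a discounting opponent takes prices.

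Our methods have several sources. The factorization of the learner's first-order conditions is standard (Hansen and Sargent, 1980). Converting an uncertain gain into a conformal mapping problem for a slit plane is an idea from robust control (Tannenbaum, 1980; Khargonekar and Tannenbaum, 1985). Here the rival looks forward, so the stability region is an annulus and the extremal map is an elliptic function. Our bound for arbitrary strategies is the usual harshest-punishment inequality (Abreu, 1988). Example 1 uses the optimism argument of Even-Dar and Mansour (2001) in an explore-then-exploit model, a setting also studied by Lambin (2024). To our knowledge, the exact threshold, the rules approaching it and the bound on lags are new.

## 3 Competition With Pricing Algorithms

### 3.1 The Market

Two sellers set prices in periods $t=0,1,\dots$. A seller who charges $x$ against $y$ earns

$$r(x,y)=x(a-x+by),\qquad a>0,\quad 0<b<1.$$

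Wang et al. take $a=1$. As in their payoff table, demand is not truncated at zero. Prices are margins over cost and may be any real numbers unless a grid is specified.

The competitive price is $a/(2-b)$. Joint profit is maximized only when both sellers charge $p^M=a/(2-2b)$, and each then earns $r^M=(1-b)(p^M)^2$.

### 3.2 The Algorithms

**Rule-based algorithm.** Let $x_t$ be the learner's price and $y_t$ the focal seller's price. A *linear rule with $L$ lags* sets

$$y_t=g_0+\sum_{k=1}^L g_kx_{t-k}.$$

We write $G(z)=\sum_{k=1}^Lg_kz^k$. The class includes matching, undercutting by a fixed amount or percentage, and moving averages.

**Q-learning algorithm.** A learner whose state contains its last $L$ prices faces a stationary problem. Following the Q-R analysis of Wang et al., we represent it by its optimal policy. Given a history $(x_{-1},\dots,x_{-L})$, it chooses a bounded price path to maximize

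$$J=\sum_{t\ge0}\delta^t r(x_t,y_t),\qquad 0<\delta<1.$$

Section 4.4 treats the learning process itself.

### 3.3 Competition

A rule is *stable* in market $(a,b)$ if there is a price $x^*$ such that, from every history, some optimal path converges to $x^*$. It *covers* $b$ if, for every $a>0$, it is stable and both sellers' prices converge to $p^M$.

Two identical algorithms in symmetric positions cannot each expect more than $r^M$ per period. A rule that covers $b$ therefore gives both sellers at least their long-run Q-Q profit. Matching does not have this property in general.

**Example 1.** *Let $a=1$, $b=2/3$ and $\delta=0.97$, with ten equally spaced prices from the competitive to the monopoly price. In the Q-Q scenario, start both sellers from a common price with the post-exploration Q-values of Wang et al. Let them act greedily, with a common learning rate and tie-breaking rule. Then both eventually charge $p^M$ forever. In the Q-R scenario with price matching, both earn strictly less than $r^M$ on average.*

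The proof is in Appendix A.

## 4 Theoretical Analysis

### 4.1 Which Rules Reach the Monopoly Price

Define the annulus $\mathbb A=\{z\in\mathbb C:\delta\le|z|\le1\}$ and the function

$$F_b(z)=2-b\,[G(z)+G(\delta/z)].$$

**Lemma 1.** *A linear rule is stable in market $(a,b)$ if and only if $F_b$ has no zero in $\mathbb A$. In that case the optimal path is unique and converges geometrically to*

$$x^*=\frac{a+bg_0}{2-bG(1)-bG(\delta)}.$$

*The rule covers $b$ if and only if, in addition, $g_0=0$ and $G(1)=G(\delta)=1$.*

The proof is in Appendix B.1. The number $G(1)$ is the rule's total response to a price increase, and $G(\delta)$ is the present value of that response. Matching has $G(\delta)=\delta$, so the learner stops at $a/(2-b-b\delta)$. At $\delta=1/2$ and $b=0.8$, this is half the monopoly price. A successful rule must overreact temporarily to compensate the learner for the delay.

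**Lemma 2.** *The only linear rule with at most two lags that can cover any $b$ is*

$$y_t=x_{t-1}+\frac{x_{t-1}-x_{t-2}}{\delta}.$$

*It covers $b$ if and only if $b<2\delta/(1+\delta+\delta^2)$.*

The proof is in Appendix B.2. With close substitutes, the same overreaction rewards the learner for letting its price oscillate. The next result determines how well further lags can resolve this conflict.

### 4.2 The Limits of Rule-Based Pricing

Define

$$S(\delta)=1+8\sum_{n\ge1}\frac{\delta^n}{(1+\delta^n)^2},\qquad B^*(\delta)=1-\frac1{S(\delta)}.$$

**Theorem 1.** *Fix $\delta,B\in(0,1)$. There is a linear rule with finitely many lags that covers every $b\in(0,B]$ if and only if $B<B^*(\delta)$.*

The proof is in Appendix C. It also tells us the best outcome for a seller who knows nothing about $b$.

**Corollary 1.** *Consider linear rules that match constant prices ($g_0=0$, $G(1)=1$) and are stable for all $b\in(0,1)$. Each yields the long-run price $a/(2-b-b\gamma)$, where $\gamma=G(\delta)$. The supremum of $\gamma$ over these rules is $B^*(\delta)$.*

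Thus $B^*(\delta)$ is the least upper bound on the effective discount factor that such a rule can give its rival. We next ask what is gained by knowing demand or abandoning linearity. Let

$$\bar B(\delta)=\frac{2\sqrt\delta}{1+\sqrt\delta},\qquad \varepsilon=\ln(1/\delta).$$

**Theorem 2.** *Fix $\delta,b\in(0,1)$.*

1. *If $b<\bar B(\delta)$, some linear rule, chosen with knowledge of $b$ and $\delta$, covers $b$.*
2. *If $b>\bar B(\delta)$, there is no deterministic strategy against which an optimal path leads both prices to $p^M$. This includes nonlinear strategies that know $(a,b,\delta)$ and use the entire history.*
3. *The thresholds satisfy $1-\varepsilon/4<B^*\le\bar B=1-\tanh(\varepsilon/4)$. Hence $\bar B-B^*<\varepsilon^3/192$.*

The proof is in Appendix D. Part 2 shows that no choice of deterministic rule, and no threshold on $\delta$ below one, gives the monopoly outcome for all $b$. Part 3 shows that linear rules which do not know demand lose very little when the learner is moderately patient. It also gives $1-B^*\sim(1-\delta)/4$, the factor of four mentioned in the introduction.

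### 4.3 The Number of Lags

**Theorem 3.**

1. *At every $\delta\in(0,1)$, a linear rule with $L$ lags can cover $b$ only if $b<L/(L+1)$.*
2. *If $L$ is even and $0<B<L/(L+1)$, then for every $\delta$ sufficiently close to one, some linear rule with $L$ lags covers every $b\in(0,B]$.*

The proof, with an explicit rule for part 2, is in Appendix E. For linear rules, patience cannot replace memory. Covering $b=0.95$ takes at least twenty lags at any discount factor.

### 4.4 Q-Learning on a Finite Grid

Now restrict the learner to a finite grid whose gaps are at most $h$ and whose range contains $p^M$. The focal seller's prices remain unrestricted. The learner's state $s$ is its last $L$ prices. Starting from any Q-table, it updates

$$Q(s,x)\leftarrow(1-\alpha)Q(s,x)+\alpha\big[r+\delta\max_{x'}Q(s',x')\big],\qquad \alpha\in(0,1].\tag{1}$$

As in the theoretical model of Wang et al., it explores uniformly until time $t_0$ and acts greedily afterwards. Define

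$$B^\circ(\delta)=4\sum_{k\ge1}(-1)^{k-1}\frac{\delta^k}{1+\delta^k}.$$

**Theorem 4.** *Let $0<B<B^\circ(\delta)$. There are a linear rule and a constant $C$, depending only on $\delta$ and $B$, with the following property. Fix any $a>0$, $b\in(0,B]$ and learner as above. With probability tending to one as $t_0\to\infty$,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}(x_t-p^M)^2\le Ch^2,$$

*and every limit point of either seller's average profit is within $Ch^2$ of $r^M$. Moreover, $1-B^\circ(\delta)=(1-\delta)/4+O((1-\delta)^2)$ as $\delta\to1$.*

The proof is in Appendix F. Table 1 compares the thresholds.

| $\delta$ | Two lags | Grid guarantee $B^\circ$ | Unknown demand $B^*$ | Any deterministic strategy $\bar B$ |
|---|---|---|---|---|
| 0.1 | 0.180 | 0.328 | 0.428 | 0.481 |
| 0.5 | 0.571 | 0.823 | 0.827 | 0.828 |
| 0.9 | 0.664 | 0.974 | 0.974 | 0.974 |

Table 1: Thresholds on $b$, rounded to three decimals

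## 5 Discussion and Conclusion

The advantage of price matching in the two-price model does not survive on all richer grids. The idea behind it does survive: a seller can reach the monopoly price by reacting to a learner, without learning demand itself. Theorems 1 and 2 give the limits of this idea under linear demand.

For policymakers, the two-lag rule deserves attention. It contains no target price, treats increases and cuts symmetrically, and resembles an ordinary trend forecast. It can nevertheless produce the full monopoly price.

The results have several limitations. The rules must know the learner's discount factor. The guarantees concern long-run profit, and a rule may price below cost or face negative linear demand along the way. The bounds assume a learner that eventually best responds, so they need not apply when its state omits information used by the rule. We leave open the boundary case $b=\bar B$, the necessity of $B<B^\circ$ on grids, and the corresponding thresholds for logit demand.

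## A Proof of Example 1

The grid is $\{9/12,\dots,18/12\}$. We have $p^M=3/2$, $r^M=3/4$, $\delta/(1-\delta)=97/3$ and $r^M/(1-\delta)=25$.

**Q-Q scenario.** The expected profit against a uniformly random price is $\bar r(x)=x(7/4-x)$, whose maximum on the grid is $55/72$. The post-exploration values (Wang et al., Appendix E.1.1) are $Q(s,x)=\bar r(x)+\frac{\delta}{1-\delta}\max\bar r$. In every state,

$$Q(s,p^M)=\frac38+\frac{97}3\cdot\frac{55}{72}>25.$$

By symmetry the two sellers always charge the same price. Update (1) therefore preserves $Q(s,p^M)\ge25$ for all $s$. It also keeps the table bounded.

Call a state-price pair recurrent if it is used infinitely often. Let $\ell$ be the largest value of $\limsup_tQ_t(s,x)$ over recurrent pairs. The maximum in (1) is attained by the pair used in the current or the next period, which is eventually recurrent. Each recurrent pair thus satisfies

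$$\limsup_tQ_t(s,x)\le r(x,x)+\delta\ell.$$

This gives $\ell\le25$. A pair is used only when its value is at least $25$, so recurrent pairs satisfy $25\le r(x,x)+25\delta$. This forces $x=p^M$.

**Q-R scenario.** Suppose the learner's last price was $p^M$. Relative to staying there, a permanent cut to $17/12$ gains $33/432$ now and loses $1/432$ in every later period. Since $33>97/3$, repeating $p^M$ is not an optimal action. The pair $(p^M,p^M)$ therefore never occurs on an optimal path, and joint profit stays a fixed amount below $2r^M$.

The profit difference between the sellers is $(x_t-x_t^2)-(x_{t-1}-x_{t-1}^2)$, which telescopes. Both long-run averages are therefore below $r^M$. ∎

## B The Learner's Problem

Let $\langle\cdot\rangle$ denote the mean over the circle $\Gamma=\{|z|=\sqrt\delta\}$. On $\Gamma$ we have $\delta/z=\bar z$, so $F_b$ is real there. Also $\langle F_b\rangle=2$.

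The map $\zeta=z+\delta/z$ sends $\mathbb A$ onto the closed ellipse with semi-axes $1+\delta$ and $1-\delta$, identifying $z$ with $\delta/z$. We denote the open ellipse by $E$. The circle $\Gamma$ maps onto $[-2\sqrt\delta,2\sqrt\delta]$, and $z=1$ maps to $1+\delta$.

### B.1 Proof of Lemma 1

The case $G=0$ is immediate, so assume $g_L\ne0$. Direct differentiation gives

$$\delta^{-t}\frac{\partial J}{\partial x_t}=a+bg_0-2x_t+b\sum_{k=1}^Lg_k(x_{t-k}+\delta^kx_{t+k}).$$

If $F_b(1)x^*=a+bg_0$ and $u_t=x_t-x^*$, the right side equals $-e_t$, where

$$e_t=2u_t-b\sum_{k=1}^Lg_k(u_{t-k}+\delta^ku_{t+k}).\tag{B.1}$$

**Necessity.** Suppose the rule is stable. Taking limits in the first-order conditions gives $F_b(1)x^*=a+bg_0$, so $e_t=0$ for $t\ge0$.

The solutions of this recurrence are spanned by the sequences $t^jz^{-t}$, where $z$ is a zero of $F_b$ and $j$ is less than its multiplicity. The solutions tending to zero form a space whose dimension is the number of zeros with $|z|>1$. Every history extends to such a solution, so there are at least $L$ of these zeros. By the symmetry $z\mapsto\delta/z$, at least $L$ zeros have $|z|<\delta$. There are $2L$ zeros in total, so none lies in $\mathbb A$.

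**Sufficiency.** Suppose $F_b$ has no zero in $\mathbb A$. Let $q(z)=\sum_{j=0}^Lq_jz^j$ be the real polynomial with $q(1)=1$ whose zeros are the $L$ zeros of $F_b$ outside the unit circle. Comparing zeros gives

$$F_b(z)=c\,q(z)q(\delta/z),\tag{B.2}$$

and $c>0$ because $c\langle|q|^2\rangle=2$.

Extend the given history by $\sum_jq_ju_{t-j}=0$ for $t\ge0$. Then $u_t\to0$ geometrically, and $e_t=c\sum_iq_i\delta^i\sum_jq_ju_{t+i-j}=0$.

Any other bounded path is $x+w$ with $w_t=0$ for $t<0$. Put $W(z)=\sum_tw_tz^t$. The linear terms in $w$ vanish, and Parseval's identity gives

$$J(x+w)-J(x)=-\sum_{t\ge0}\delta^tw_t\Big(w_t-b\sum_{k=1}^Lg_kw_{t-k}\Big)=-\tfrac12\langle F_b|W|^2\rangle<0.$$

So $x$ is the unique optimal path.

Finally, $y_t\to g_0+G(1)x^*$. Both limits equal $p^M$ for all $a>0$ exactly when $g_0=0$ and $G(1)=G(\delta)=1$. ∎

### B.2 Proof of Lemma 2

The equations $G(1)=G(\delta)=1$ give $g_1=1+1/\delta$ and $g_2=-1/\delta$. The equation $F_b=0$ becomes

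$$\zeta^2-(1+\delta)\zeta+\frac{2\delta(1-b)}b=0.$$

Real roots are positive and sum to $1+\delta$, so they lie in $E$. Nonreal roots have real part $(1+\delta)/2$. They lie outside the closed ellipse exactly when their squared imaginary part exceeds $\frac34(1-\delta)^2$. Stability is therefore equivalent to

$$\frac{2\delta(1-b)}b>\frac{(1+\delta)^2}4+\frac{3(1-\delta)^2}4=1-\delta+\delta^2,$$

which is the stated inequality. ∎

## C Proof of Theorem 1 and Corollary 1

Call a holomorphic function on the open annulus *symmetric* if it has real Laurent coefficients and is invariant under $z\mapsto\delta/z$. Such a function is a holomorphic function of $\zeta\in E$. Symmetric Laurent polynomials are exactly the real polynomials in $\zeta$.

Define

$$P=\frac{1-\delta}{1+\delta-\zeta}=1+\sum_{k\ge1}\big(z^k+(\delta/z)^k\big),\qquad \Lambda(F)=\frac{\langle FP\rangle}{\langle F\rangle}.$$

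On $\Gamma$, the kernel $P$ is positive and strictly increasing in $\zeta$. Since $\langle z^kP\rangle=\langle(\delta/z)^kP\rangle=\delta^k$ for $k\ge0$,

$$\Lambda(F_b)=1-bG(\delta).\tag{C.1}$$

Let $\Omega=\mathbb C\setminus(-\infty,0]$. We have $F_b(z)=0$ exactly when $F_B(z)=2-2B/b$. By Lemma 1,

$$\text{a rule is stable for all }b\in(0,B]\iff F_B(\mathbb A)\subset\Omega.\tag{C.2}$$

### C.1 The Extremal Function

Let $\varphi(z)=4z/(1+z)^2$. Then $\varphi(1/z)=\varphi(z)$ and $S=\sum_{n\in\mathbb Z}\varphi(\delta^n)$. Define

$$K(z)=S-\sum_{n\in\mathbb Z}\varphi(\delta^nz).$$

**Lemma 3.** *As a function of $\zeta$, $K$ maps $E$ conformally onto $\Omega$. It is positive and strictly decreasing for real $\zeta$, and tends to $0$ as $\zeta\to1+\delta$. Moreover, $\Lambda(K)=1/S$.*

*Proof.* The series converges locally uniformly away from its poles, and $K(\delta z)=K(z)=K(1/z)$. Thus $K$ is meromorphic on the torus $(\mathbb C\setminus\{0\})/\delta^{\mathbb Z}$, which consists of the open annulus and the unit circle. Its only pole there is a double pole at $-1$. Hence it takes every value exactly twice, counting multiplicity.

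On the unit circle $K$ is real. It has a double zero at $1$, and therefore no other zero. It tends to $-\infty$ along both half-circles toward $-1$, because $\varphi(e^{i\theta})=1/\cos^2(\theta/2)$. So $K\le0$ on the circle, and both preimages of each point of $(-\infty,0]$ lie on it.

Both preimages of each point of $\Omega$ consequently lie in the open annulus. By symmetry they are $z$ and $\delta/z$, with multiplicity two when these coincide. This proves that $K:E\to\Omega$ is a holomorphic bijection.

For real $\zeta$, the value of $K$ is real and hence positive. It is injective there and tends to $0$ at $1+\delta$, so it is decreasing.

Finally, write $K=S-M(z)-M(\delta/z)$, where $M(z)=\sum_{n\ge0}\varphi(\delta^nz)$ is holomorphic in the unit disc and $M(0)=0$. Then $\langle K\rangle=S$ and $\langle KP\rangle=S-2M(\delta)=1$. ∎

### C.2 Necessity

Suppose a rule is stable for all $b\in(0,B]$, and put $F=F_B$. By (C.2) and Lemma 3, using principal square roots,

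$$\psi=\sqrt F\circ(\sqrt K)^{-1}$$

is a holomorphic self-map of the right half-plane. It is bounded, so it is not an automorphism. The Schwarz–Pick lemma gives $|\psi'(w)|<\operatorname{Re}\psi(w)/\operatorname{Re}w$.

For real $w>0$, the value $\psi(w)$ is real and positive. The inequality then shows that $\psi(w)/w$ is strictly decreasing. Since $K$ decreases in real $\zeta$, the ratio $F/K$ strictly increases in real $\zeta$.

Give $\Gamma$ the probability density $K/\langle K\rangle$. Both $F/K$ and $P$ are strictly increasing functions of $\zeta$, so their covariance is positive. That is,

$$\langle FP\rangle\langle K\rangle>\langle F\rangle\langle KP\rangle.$$

Hence $\Lambda(F)>1/S$, and (C.1) yields

$$B\,G(\delta)<B^*(\delta).\tag{C.3}$$

A covering rule has $G(\delta)=1$, so $B<B^*(\delta)$.

### C.3 Construction

We use two families of symmetric Laurent polynomials:

$$U_N^\pm(z)=1+2\sum_{k=1}^N(\pm1)^k\Big(1-\frac k{N+1}\Big)\frac{z^k+(\delta/z)^k}{1+\delta^k}.$$

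On the unit circle their real parts are the Fejér kernels $\frac1{N+1}\big|\sum_{j=0}^N(\pm z)^j\big|^2$. By symmetry and the minimum principle, $\operatorname{Re}U_N^\pm\ge0$ on $\mathbb A$. We also have $U_N^+(1)=N+1$, and $U_N^-(1)=0$ for odd $N$. On $\Gamma$, both families are bounded uniformly in $N$.

Consequently $V_N=U_N^+/(N+1)$ equals $1$ at $z=1$ and tends to zero uniformly on $\Gamma$.

**Lemma 4.** *Let $n\in\{1,2\}$ and $\tau>0$. Let $\beta<B^\circ$ if $n=1$, and $\beta<B^*$ if $n=2$. There is a symmetric Laurent polynomial $v$ with $\operatorname{Re}v>0$ on $\mathbb A$ such that $F=v^n$ satisfies*

$$\langle F\rangle=2,\qquad\Lambda(F)<1-\beta,\qquad F(1)=\tau\langle FP\rangle.$$

*Proof.* We first find a symmetric Laurent polynomial $v_0$, with positive real part on $\mathbb A$, such that

$$\Lambda(v_0^n)<1-\beta,\qquad v_0(1)^n<\tau\langle v_0^nP\rangle.\tag{C.4}$$

For $n=1$, note that $\langle U_N^-\rangle=1$ and $\langle U_N^-P\rangle\to1-B^\circ$. Also $\langle U_N^-P\rangle\ge\min_\Gamma P>0$. So $v_0=\eta+U_N^-$ works for large odd $N$ and small $\eta>0$.

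For $n=2$, regard $K$ as a function of $\zeta$ and consider $\sqrt{K(\lambda\zeta)}$ with $0<\lambda<1$. It is holomorphic near the closed ellipse and has positive real part there. As $\lambda\to1$, it converges to $\sqrt K$ uniformly on $\Gamma$, and its value at $\zeta=1+\delta$ tends to zero. By Lemma 3 it satisfies (C.4) for $\lambda$ near $1$. Runge's theorem gives polynomials in $\zeta$ approximating it uniformly on the closed ellipse. Replacing their coefficients by the real parts preserves the approximation, by conjugation symmetry. A close enough approximation is the required $v_0$.

Now fix $\mu_0>0$ with $\mu_0^n>\tau\langle v_0^nP\rangle$, and set $v=v_0+\mu V_N$ for $\mu\in[0,\mu_0]$. Its real part is positive on $\mathbb A$. For large $N$, the inequality $\Lambda(v^n)<1-\beta$ holds for all these $\mu$. The difference $v(1)^n-\tau\langle v^nP\rangle$ is negative at $\mu=0$ and, for large $N$, positive at $\mu_0$. Choose $\mu$ where it vanishes, and multiply $v$ by a positive constant to obtain $\langle v^n\rangle=2$. ∎

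**Sufficiency in Theorem 1.** Apply Lemma 4 with $n=2$, $\tau=1$ and $\beta=B$. Then $F(\mathbb A)\subset\Omega$. Put $B'=1-\Lambda(F)\in(B,1)$, and define a rule with $g_0=0$ by

$$F(z)=2-B'\,[G(z)+G(\delta/z)].\tag{C.5}$$

Equation (C.1) gives $G(\delta)=1$. Next, $F(1)=\langle FP\rangle=2(1-B')$ gives $G(1)=1$. By (C.2) and Lemma 1, the rule covers every $b\in(0,B']$. ∎

**Proof of Corollary 1.** The price formula is Lemma 1. Letting $B\to1$ in (C.3) gives $\gamma\le B^*$.

Conversely, apply Lemma 4 with $n=2$, $\tau=1/2$ and any $\beta<B^*$. Set $g_0=0$ and define $G$ by $F=2-G(z)-G(\delta/z)$. Then $G(\delta)=1-\Lambda(F)>\beta$. The equality $F(1)=\Lambda(F)=1-G(\delta)$ gives $G(1)=1$. For $b\in(0,1)$, the function $F_b=2(1-b)+bF$ has no zero in $\mathbb A$, so the rule is stable. ∎

## D Proof of Theorem 2

**Part 1.** The quantity $\Lambda(e^{-\lambda\zeta})$ equals $1$ at $\lambda=0$. As $\lambda\to\infty$ the weight concentrates at $\zeta=-2\sqrt\delta$, so it tends to

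$$\min_\Gamma P=\frac{1-\sqrt\delta}{1+\sqrt\delta}=1-\bar B<1-b.$$

Fix $\lambda_0$ with $\Lambda(e^{-\lambda_0\zeta})<1-b$. Consider

$$F=\exp(-\lambda\zeta+\mu V_N),\qquad(\lambda,\mu)\in[0,\lambda_0]\times[-\mu_0,\mu_0].$$

Here $F(1)=e^{\mu-\lambda(1+\delta)}$. As $N\to\infty$, $F\to e^{-\lambda\zeta}$ uniformly on $\Gamma$ and over the rectangle. Choosing first $\mu_0$ and then $N$ large, we obtain:

- $\Lambda(F)-(1-b)$ is positive on the side $\lambda=0$ and negative on the side $\lambda=\lambda_0$.
- $F(1)/\langle F\rangle-(1-b)$ is negative on the side $\mu=-\mu_0$ and positive on the side $\mu=\mu_0$.

Replace the exponential by a Taylor polynomial of high degree. Uniformly over the rectangle, this preserves these signs, positivity on $\Gamma$, and the absence of zeros in $\mathbb A$.

By the Poincaré–Miranda theorem, two continuous functions with this sign pattern have a common zero in the rectangle. At that point, rescale $F$ to have mean $2$. It is then $F_b$ for a linear rule with $g_0=0$. The two equalities give $G(\delta)=1$ and $G(1)=1$, and Lemma 1 applies.

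**Part 2.** Suppose both prices converge to $p^M$ along an optimal path. At time $t$ the learner could charge $(a+by_t)/2$ and then charge zero forever. Optimality requires

$$\frac{(a+by_t)^2}4\le\sum_{j\ge0}\delta^jr(x_{t+j},y_{t+j}).$$

Let $t\to\infty$ and use $a=2(1-b)p^M$. We obtain $(1-\delta)(2-b)^2\le4(1-b)$. This is equivalent to $b\le\sqrt\delta\,(2-b)$, that is, $b\le\bar B$.

**Part 3.** We have $S=\sum_{n\in\mathbb Z}\operatorname{sech}^2(n\varepsilon/2)$. The Fourier transform of $\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$, which is positive. Poisson summation therefore gives

$$S>\int_{\mathbb R}\operatorname{sech}^2(s\varepsilon/2)\,ds=4/\varepsilon,$$

so $B^*>1-\varepsilon/4$. Theorem 1 and part 2 imply $B^*\le\bar B$. The formula for $\bar B$ follows from $\sqrt\delta=e^{-\varepsilon/2}$, and the last claim follows from $s-\tanh s\le s^3/3$ for $s\ge0$. ∎

## E Proof of Theorem 3

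**Part 1.** By Lemma 2 we have $L\ge2$. Use the factorization (B.2), padding $q$ with zero coefficients if necessary. Let $s_j=q_0+\dots+q_j$, so that $s_{-1}=0$ and $s_L=1$.

The positive powers of $z$ in (B.2) give $-bG(z)=c\sum_{i>j}q_iq_j\delta^jz^{i-j}$. Since $G(1)=G(\delta)$,

$$0=\sum_{i>j}q_iq_j(\delta^j-\delta^i)=(1-\delta)\sum_{n=0}^{L-1}\delta^ns_n(1-s_n).$$

We may therefore write $m=\sum_{n=0}^{L-1}\delta^ns_n=\sum_{n=0}^{L-1}\delta^ns_n^2$ and

$$Z=(1+\delta)m+\delta^L=\sum_{j=0}^L\delta^j(s_j+s_{j-1})=\sum_{j=0}^L\delta^j(s_j^2+s_{j-1}^2).$$

Put $D=\delta^{L+1}$, $\sigma=(1-D)/(1-\delta)$, $\omega=Z/\sigma$ and $Y=\sum_j\delta^jq_j^2$. By the Cauchy–Schwarz inequality,

$$0<Y=2Z-\sum_{j=0}^L\delta^j(s_j+s_{j-1})^2\le\sigma\omega(2-\omega).$$

In particular $0<\omega<2$. Also $q(\delta)=(1-\delta)m+\delta^L$, which gives $(1+\delta)q(\delta)=\omega+D(2-\omega)$.

The constant term of (B.2) gives $2=cY$, and its value at $1$ gives $2(1-b)=cq(\delta)$. Using Cauchy–Schwarz once more,

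$$1-b=\frac{q(\delta)}Y\ge\frac1{(1+\delta)\sigma}\Big(\frac1{2-\omega}+\frac D\omega\Big)\ge\frac{(1+\sqrt D)^2}{2(1+\delta)\sigma}=\frac{\tanh(\varepsilon/2)}{2\tanh((L+1)\varepsilon/4)}.$$

For $k>1$ and $s>0$ we have $\tanh(ks)<k\tanh s$. Taking $k=(L+1)/2$ and $s=\varepsilon/2$ shows that $1-b>1/(L+1)$.

**Part 2.** For even $L$, let

$$G_L(z)=\frac2L\sum_{k=1}^L(-1)^{k-1}(L+1-k)z^k.$$

On the unit circle,

$$1-\frac L{L+1}\operatorname{Re}G_L(z)=\frac1{L+1}\Big|\sum_{j=0}^L(-z)^j\Big|^2.$$

This shows that $\operatorname{Re}G_L\le(L+1)/L$ there and that $G_L(1)=1$. The substitution $k\mapsto L+1-k$ shows that $G_L'(1)=0$. Take $g_0=0$ and

$$G(z)=G_L(z)+\frac{1-G_L(\delta)}{\delta(1-\delta)}\,z(1-z).$$

Then $G(1)=G(\delta)=1$, and $G\to G_L$ as $\delta\to1$. On the unit circle, $\operatorname{Re}F_B$ converges uniformly to

$$2(1-B\operatorname{Re}G_L)\ge2\big(1-B(L+1)/L\big)>0.$$

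For $\delta$ near one, symmetry and the minimum principle give $\operatorname{Re}F_B>0$ on $\mathbb A$. Now apply (C.2) and Lemma 1. ∎

## F Proof of Theorem 4

**The rule.** Apply Lemma 4 with $n=1$, $\tau=1$ and $\beta=B$, and define the rule by (C.5) with $B'=1-\Lambda(F)$. As before, $g_0=0$ and $G(1)=G(\delta)=1$. For $b\le B$, we have $F_b=2(1-b/B')+(b/B')F$. Hence $\operatorname{Re}F_b\ge\kappa$ on the unit circle, where $\kappa=2(1-B/B')>0$.

**Learning.** The learner faces a finite deterministic Markov decision problem. Let $Q^*$ be its optimal Q-table. Update (1) never increases $\|Q-Q^*\|_\infty$. Over any time interval in which every entry is updated, this error is multiplied by at most $1-\alpha(1-\delta)$.

Unending uniform exploration would almost surely update every entry infinitely often. With probability tending to one, the error at $t_0$ is therefore less than half the smallest positive gap $\max_{x'}Q^*(s,x')-Q^*(s,x)$. On this event every later greedy action is optimal. It remains to analyze optimal grid paths, for which we relabel $t_0$ as time $0$.

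**Prices.** Put $u_t=x_t-p^M$ and define $e_t$ by (B.1). As a function of $x_t$ alone, $J$ is a concave parabola with vertex $x_t-e_t/2$. So $x_t$ is a grid point nearest to this vertex.

If the vertex is within the range of the grid, then $|e_t|\le h$. If it is above the range, then $u_t\ge0>e_t$. If it is below, then $u_t\le0<e_t$. In every case $u_te_t\le h|u_t|$.

The path is bounded, so truncating it to $0\le t<T$ changes the following sum by $O(1)$ as $T\to\infty$. Parseval's identity gives

$$\sum_{t<T}u_te_t=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}F_b(e^{i\theta})\Big|\sum_{t<T}u_te^{it\theta}\Big|^2d\theta+O(1)\ge\kappa\sum_{t<T}u_t^2-O(1).$$

With $A_T=T^{-1}\sum_{t<T}u_t^2$, we obtain $\kappa A_T\le h\sqrt{A_T}+O(1/T)$. Hence $\limsup_TA_T\le h^2/\kappa^2$.

**Profits.** Put $\tilde u_t=y_t-p^M=\sum_{k=1}^Lg_ku_{t-k}$. Then

$$r(x_t,y_t)=r^M+bp^M(\tilde u_t-u_t)-u_t^2+bu_t\tilde u_t.$$

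The focal seller's profit is the same expression with $u_t$ and $\tilde u_t$ exchanged. Since $G(1)=1$, the partial sums of $\tilde u_t-u_t$ are bounded. Also

$$\sum_{t<T}\tilde u_t^2\le\Big(\sum_{k=1}^L|g_k|\Big)^2\sum_{t<T}u_t^2+O(1).$$

The profit bound follows, with $C$ depending only on $\kappa$ and $G$.

**The threshold.** Let $f(s)=1/(1+e^{\varepsilon s})$ and $\nabla f(k)=f(k)-f(k+1)$. Apply the identity

$$\sum_{k\ge0}(-1)^kf(k)=\tfrac12f(0)+\tfrac12\sum_{k\ge0}(-1)^k\nabla f(k)$$

to $f$ and then to $\nabla f$. This gives

$$1-B^\circ=\frac{1-\delta}{2(1+\delta)}+\sum_{k\ge0}(-1)^k\nabla^2f(k).$$

Pairing consecutive terms bounds the last sum in absolute value by $\sum_k|\nabla^3f(k)|\le\int_0^\infty|f'''|=O(\varepsilon^2)$. ∎

## References

D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 56(2), 1988.

E. R. Arunachaleswaran, N. Collina, S. Kannan, A. Roth, and J. Ziani. Algorithmic collusion without threats. In *Innovations in Theoretical Computer Science*, 2025.

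Z. Y. Brown and A. MacKay. Algorithmic coercion with faster pricing. NBER Working Paper 34070, 2025.

E. Calvano, G. Calzolari, V. Denicolò, and S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 110(10), 2020.

P. Duersch, J. Oechssler, and B. C. Schipper. When is tit-for-tat unbeatable? *International Journal of Game Theory*, 43, 2014.

E. Even-Dar and Y. Mansour. Convergence of optimistic and incremental Q-learning. In *Advances in Neural Information Processing Systems*, 2001.

M. Feldman, A. Kalai, and M. Tennenholtz. Playing games without observing payoffs. In *Innovations in Computer Science*, 2010.

L. P. Hansen and T. J. Sargent. Formulating and estimating dynamic linear rational expectations models. *Journal of Economic Dynamics and Control*, 2, 1980.

A. Hillenbrand, H.-T. Normann, M. Potarca, and T. Werner. Rule-based pricing algorithms and market outcomes: An experimental study. arXiv:2609.26861, 2026.

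E. Kalai and W. Stanford. Conjectural variations strategies in accelerated Cournot games. *International Journal of Industrial Organization*, 3(2), 1985.

P. P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Transactions on Automatic Control*, 30(10), 1985.

R. Lamba and S. Zhuk. Pricing with algorithms. arXiv:2205.04661, 2022.

X. Lambin. Less than meets the eye: Simultaneous experiments as a source of algorithmic seeming collusion. Working paper, 2024.

Y. Lu and J. Wright. Tacit collusion with price-matching punishments. *International Journal of Industrial Organization*, 28(3), 2010.

A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32(1), 1980.

Q. Wang, Y. Huang, P. V. Singh, and K. Srinivasan. Algorithms, artificial intelligence and simple rule-based pricing. Working paper, 2023.
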